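# A universality theorem for the optimal control of bilinear systems with endpoint constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic optimal control of bilinear systems with scalar control and prescribed endpoint, and its approximation by terminal penalization. The weak limit values of the penalized minimizers are known to be optimal. We show that little can be added to this, even in finite dimension. For each $n$ we construct one pair of nilpotent integer matrices with the following property. Given nonempty compact sets $L\subset K\subset\mathbb R^n$, the initial state and the target can be chosen so that the optimal controls form a homeomorphic copy of $K$, the limit values form the corresponding copy of $L$, and the errors decay more slowly than any rate given in advance. The state dimension is polynomial in $n$, and we prove that it cannot be smaller than $n/2-1$. In contrast, a commutative system satisfying a nondegeneracy condition has finitely many optimal controls, and its cost error is at most linear in the penalty parameter.

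**Key words:** Bilinear systems, endpoint constraint, quadratic cost, penalization, nonuniqueness, rate of convergence.

## I. Introduction and statement of the problem

A prescribed final state is often handled by moving it into the cost with a large weight. For bilinear systems, this procedure was justified by Yahyaoui, Lafhim and Ouzahra [16, Theorems 4 and 5]: if the target is attainable, each weak limit value of the penalized minimizers is an optimal control. Their result gives no rate. It does not say whether the whole family converges, or which optimal controls it reaches. They also point out that uniqueness may fail, with an example in which the control weight is zero [16, Remark 9]. Our aim is to determine how far these statements can be improved.

Sharper results are known under additional hypotheses. Kwon [8] obtains power rates for the linear heat equation under source conditions, and Dolgopolik [6] obtains exact penalization when the linearized system is controllable. Arbitrarily slow convergence is classical for ill-posed linear equations [14], but it relies on a nonclosed range, hence on infinitely many constraints. Nonuniqueness for tracking problems is established in [5, 11]. In sub-Riemannian geometry, geodesics with common endpoints can form spheres [9], minimizers of analytic structures can branch [12], and Cantor families of singular curves can be built from smooth nonanalytic data [10]. To our knowledge, neither arbitrary compact Euclidean solution sets nor arbitrarily slow terminal penalization has been obtained for a finite-dimensional bilinear system.

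We work with the system
$$\dot y(t)=Ay(t)+u(t)By(t),\qquad y(0)=y_0\in X, \tag{1}$$
in which

- $A$ generates a $C_0$-semigroup $S(t)$ on a real Hilbert space $X$, and $B$ is bounded;
- the control $u$ ranges over $L^2(0,T)$, and $y_u$ denotes the mild solution.

For a weight $r>0$ and a target $y_d$, put
$$J(u)=\int_0^T\|y_u(t)\|^2dt+\frac r2\int_0^Tu(t)^2dt,\qquad e(u)=\|y_u(T)-y_d\|,$$
and $U_{ad}=\{u:e(u)=0\}$. The constrained and penalized problems are
$$(P)\quad\min_{u\in U_{ad}}J(u),\qquad\qquad (P_\epsilon)\quad\min_{u\in L^2(0,T)}\ e(u)^2+\epsilon J(u).$$
We denote their solution sets by $\mathcal S$ and $\mathcal S_\epsilon$, and the value of $(P)$ by $J^*$.

When $U_{ad}\ne\emptyset$, compactness gives three facts: $\mathcal S$ is compact, the limit values form a nonempty compact subset of it, and the errors tend to zero. Our main result, Theorem 8, is a converse for sets that embed in $\mathbb R^n$. On a single system, every such pair of sets occurs up to homeomorphism, with errors as slow as we wish. Only $y_0$ and $y_d$ vary.

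Several ideas are borrowed. Lifting polynomial dynamics to a bilinear system through monomials is classical [7], as is enforcing a path constraint by the integral of its square. Storing infinitely much information in the digits of an initial datum comes from the universal differential equation of Bournez and Pouly [3], which answers a question of Rubel [13]. Forcing nonconvergence on widely separated scales is familiar from zero-temperature limits [4]. The cost depends on the digits being chosen, and we resolve this circularity in the spirit of Kleene's recursion theorem.

Section II contains the construction, the lower bound on the state dimension, and the commutative case. Section III gives examples, including heat and transport systems.

## II. Realization of the optimal controls

### i. Preliminary

**Definition 1.** A *penalized family* is a choice of $u_\epsilon\in\mathcal S_\epsilon$ for each $\epsilon>0$. Its *limit values* are the weak limits of sequences $u_{\epsilon_k}$ with $\epsilon_k\to0$.

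We use the following continuity property ([1, Theorem 3.6]; see also [16, Lemma 2]):
$$u_k\rightharpoonup u\text{ in }L^2(0,T)\quad\Longrightarrow\quad y_{u_k}\to y_u\text{ in }C([0,T];X). \tag{2}$$
By Gronwall's lemma, it remains true for a convergent sequence of initial states. With the direct method, it shows that $\mathcal S_\epsilon\neq\emptyset$, and that $\mathcal S\ne\emptyset$ if $U_{ad}\neq\emptyset$. The next lemma is a routine complement to [16, Theorem 5].

**Lemma 2.** *Let $U_{ad}\neq\emptyset$. Then $\mathcal S$ is compact in norm. The limit values of a penalized family are strong limits and form a nonempty compact subset of $\mathcal S$. Moreover $J(u_\epsilon)\to J^*$ and $\operatorname{dist}(u_\epsilon,\mathcal S)\to0$.*

**Proof.** Comparison with an optimal control gives
$$J(u_\epsilon)+e(u_\epsilon)^2/\epsilon\le J^*. \tag{3}$$
Any sequence with $J(u_k)\le J^*$ and $e(u_k)\to0$ has a weakly convergent subsequence. By (2), its limit $u$ is admissible, and $J^*\le J(u)\le\liminf J(u_k)\le J^*$. Hence $u\in\mathcal S$ and $J(u_k)\to J(u)$. The norms of the controls therefore converge, so the convergence is strong. Apply this to sequences in $\mathcal S$ and to sequences $u_{\epsilon_k}$. ∎

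### ii. Functions governed by the digits of a parameter

In Subsections ii–iv we take $T=1$. Fix $n\ge1$ and set
$$m=n+1,\qquad \nu=2m+7,\qquad \ell=\nu^2 .$$
We give $\mathbb R^m$ and $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ the supremum metric. By dominated convergence, there is an integer $b_0\geq1$ such that
$$I:=\int_0^1e^{-2/t}(1-t)^\ell \exp(2\pi \mathrm i\,8^{-b_0}/t)\,dt\ne0 .$$
Let $\bar p=(1,2,\dots,m,8^{-b_0})$ and $\mathcal P=\bar p+[0,8^{-b_0}]^{m+1}$. The coordinates of each $p=(p_0,\dots,p_m)\in\mathcal P$ are positive and distinct.

For $p\in\mathbb R^{m+1}$, $z\in\mathbb T^m$, $t\in(0,1]$ and integers $k\ge0$, define
$$F_{p,z}(t)=\Lambda t+\Lambda\frac{\sin^2(\pi\log_8t)}{t^3}+\cos\frac{2\pi p_0}t+m-(1-t)^\ell\sum_{j=1}^m\cos2\pi\Big(\frac{p_j}t-z_j\Big),$$
$$g_k(p,z)=\cos(2\pi8^kp_0)+\sum_{j=1}^m\big(1-\cos2\pi(8^kp_j-z_j)\big).$$

**Lemma 3.** *The constant $\Lambda\geq1$ can be fixed so that, for all $p\in\mathcal P$ and all $z,t,k$,*
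$$F_{p,z}(t)\ge t+\inf_{l\geq0}g_l(p,z),\qquad F_{p,z}(8^{-k})\le g_k(p,z)+2\Lambda8^{-k}. \tag{4}$$

**Proof.** Write $t=8^{-k-\theta}$ with $k\geq0$ and $|\theta|\le1/2$. Then $|1/t-8^k|\le4|\theta|/t$ and $1-(1-t)^\ell\le\ell t$. So the part of $F_{p,z}(t)$ that does not contain $\Lambda$ differs from $g_k(p,z)$ by at most
$$m\ell t+8\pi\Big(\sum_{j=0}^mp_j\Big)\frac{|\theta|}t\le C\Big(t+\frac{\theta^2}{t^3}\Big),$$
where $C$ depends only on $n$. Since $\sin^2\pi\theta\ge\theta^2$, we can take $\Lambda=C+1$. ∎

**Definition 4.** Let $E(p)=\{z: g_k(p,z)\ge0\text{ for all }k\ge0\}$. A point $p\in\mathcal P$ is *clean* if $F_{p,z}$ takes a negative value for every $z\notin E(p)$.

We shape $E(p)$ through expansions
$$p=(1,\dots,m,0)+\sum_{k\ge1}a_k8^{-k},\qquad a_k\in\{0,\dots,7\}^{m+1}.$$
The vectors $a_k$ are called letters. A word is a finite string of letters, so it has $m+1$ rows of digits, numbered from $0$. The points having an expansion that starts with a word $\mathsf W$ form a closed cube $[\mathsf W]$ of side $8^{-|\mathsf W|}$.

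**Lemma 5.** *Let $\mathcal C,\mathcal C'\subset\mathbb T^m$ be disjoint nonempty compact sets. There are a word $\mathsf w$ and $\eta>0$ with the following property. Whenever $\mathsf w$ occupies the positions $k_0+1,\dots,k_0+|\mathsf w|$ in an expansion of $p$, the function*
$$z\mapsto\min_{k_0\le k<k_0+|\mathsf w|}g_k(p,z)$$
*is nonnegative on $\mathcal C$ and at most $-\eta$ on $\mathcal C'$.*

**Proof.** Let $b$ be large, and choose a finite $8^{-b}$-net of $\mathcal C'$ contained in $\mathcal C'$. To each net point $\zeta$ attach a block of $b$ letters. Its row $0$ is $2,0,\dots,0,1$, and its row $j\geq1$ consists of the first $b$ digits of $\zeta_j$. Let $\mathsf w$ be the concatenation of these blocks.

If position $k+1$ lies in a block without being its first position, then $8^kp_0\in[0,1/4]$ modulo $1$. Hence $g_k\ge0$ everywhere.

If the block of $\zeta$ starts at position $k+1$, then $8^kp_0\equiv1/4+\theta$ with $8^{-b}\le\theta\le2\cdot8^{-b}$. Hence
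$$-4\pi8^{-b}\le\cos(2\pi8^kp_0)\le-4\cdot8^{-b}.$$
Also $(8^kp_1,\dots,8^kp_m)$ is within $8^{-b}$ of $\zeta$ in $\mathbb T^m$. For $z\in\mathcal C$ and large $b$, the sum in $g_k$ is thus bounded below by a positive constant independent of $b$, which gives $g_k(p,z)\geq0$. For $z\in\mathcal C'$, the block of a nearest net point gives
$$g_k(p,z)\le-4\cdot8^{-b}+8\pi^2m\,8^{-2b}\le-8^{-b}$$
when $b$ is large. Take $\eta=8^{-b}$. ∎

### iii. Construction of the system

**The candidate controls.** Fix a smooth function $\chi\ge1/2$ on $\mathbb R$ that is constant on $(-\infty,0]$ and satisfies $\chi(s)=s$ for $s\ge1$. Put
$$x_{p,z}(t)=e^{-1/t}\sqrt{t\,\chi\big(F_{p,z}(t)/t\big)},\qquad u_{p,z}=x_{p,z}^{(\ell)} .$$
Each partial derivative of $x_{p,z}(t)$ is bounded by $e^{-1/t}$ times a polynomial in $1/t$, locally uniformly in $(p,z)$. So this function is smooth on $[0,1]\times\mathbb R^{m+1}\times\mathbb T^m$ and flat at $t=0$. The identity
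$$x_{p,z}^2=e^{-2/t}F_{p,z} \tag{5}$$
always holds near $t=1$, since $F_{p,z}(1)>1$. By (4), it holds on $(0,1]$ when $p\in\mathcal P$ and $z\in E(p)$. Because of the factor $(1-t)^\ell$, the numbers
$$\omega_j(p):=x_{p,z}^{(j)}(1),\qquad0\le j<\ell,$$
do not depend on $z$.

**The path constraint.** Let $p\in\mathcal P$ and $\lambda=2\pi/\ln8$. Let $h_1,\dots,h_7$ be the products of $e^{-2/t}$ with
$$1,\quad t,\quad t^{-3},\quad t^{-3\pm \mathrm i\lambda},\quad e^{\pm2\pi \mathrm ip_0/t},$$
and let
$$h_{2j+6}=e^{-2/t}(1-t)^\ell e^{2\pi \mathrm ip_j/t},\qquad h_{2j+7}=\overline{h_{2j+6}}\qquad(1\le j\le m).$$
These $\nu$ analytic functions are linearly independent, because the five powers of $t$ are distinct and the frequencies $\pm p_j$ are distinct and nonzero. Their complex span $\mathcal H$ contains $e^{-2/t}F_{p,z}$. In this function, the coefficients of $h_1,h_{2j+6},h_{2j+7}$ are
$$m,\qquad-\tfrac12e^{-2\pi \mathrm iz_j},\qquad-\tfrac12e^{2\pi \mathrm iz_j}. \tag{6}$$

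Let $D=t^2(1-t)\,d/dt$. Each $Dh_j/h_j$ is a polynomial in $(t,p)$ of degree at most $2$ in $t$. By induction, $D^kh_j=R_{kj}h_j$ for polynomials $R_{kj}$ of degree at most $2k$ in $t$. Put $R=(R_{kj})_{0\le k<\nu,\,1\le j\le\nu}$ and $\Delta=\det R$.

The polynomial $\Delta$ equals the Wronskian of $h_1,\dots,h_\nu$ times a factor without zeros in $(0,1)$. It is therefore nonzero, and its degree in $t$ is at most $\nu^2-\nu$. This implies:

**(Z)** No nonzero element of $\mathcal H$ has a zero of order $\geq\ell$ in $(0,1)$. No nonzero combination of $h_1,\dots,h_7$ has a zero of order $\ge\ell$ at $t=1$.

Indeed, including such an element in a basis of $\mathcal H$ would give $\Delta$ a zero of order at least $\ell-\nu+1>\nu^2-\nu$. For the second assertion, apply the same argument to $h_1,\dots,h_7$ with $t^2\,d/dt$ in place of $D$.

For a real function $x\in C^{\ell-1}[0,1]$, let $H=x^2$ and define
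$$Q_0=\det\big(R_{k1},\dots,R_{k\nu},D^kH\big)_{0\le k\le\nu},$$
$$(H_1,\dots,H_\nu)^\top=\operatorname{adj}(R)\,(H,DH,\dots,D^{\nu-1}H)^\top,$$
$$Q_j=4m^2H_{2j+6}H_{2j+7}-(1-t)^{2\ell}H_1^2\qquad(1\le j\le m).$$
If $H=\sum\gamma_jh_j$, then $Q_0=0$ and $H_j=\Delta\gamma_jh_j$. In that case
$$Q_j=\Delta^2e^{-4/t}(1-t)^{2\ell}\big(4m^2\gamma_{2j+6}\gamma_{2j+7}-\gamma_1^2\big). \tag{7}$$

The expression $\sum_{j=0}^m|Q_j|^2$ is a real polynomial in $p$, $t$ and the variables $x_j=x^{(j)}$, $0\le j<\ell$. It has degree at most $8$ in the $x_j$, and some degree $\kappa=O(\nu^2)$ in $t$. Let $\mathcal M$ be the set of all monomials in $(t,x_0,\dots,x_{\ell-1})$ that obey these two degree bounds. Then $|\mathcal M|=O(n^{18})$, and
$$\sum_{j=0}^m|Q_j|^2=\sum_{\mu\in\mathcal M}c_\mu(p)\,\mu$$
for real polynomials $c_\mu$.

**The matrices.** Along $\dot x_j=x_{j+1}$ for $j<\ell-1$ and $\dot x_{\ell-1}=u$, the vector $Y=(\mu)_{\mu\in\mathcal M}$ satisfies
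$$\dot Y=A_0Y+uB_0Y$$
with integer matrices $A_0,B_0$. Give $t$ the weight $1$ and $x_j$ the weight $\ell-j$, and order $\mathcal M$ by weight. Both matrices are then strictly lower triangular.

The state of our system is $y=(Y,(Y^\mu)_{\mu\in\mathcal M},q,\tilde q)$. Each vector $Y^\mu$ obeys the same equation as $Y$, and
$$\dot q=\sum_{\mu\in\mathcal M}(Y^\mu)_\mu,\qquad \dot{\tilde q}=\sigma Y_{x_1}.$$
The constant $\sigma\in\{0,1\}$ is fixed in Lemma 7. This is a system (1) in Euclidean space of dimension $d=|\mathcal M|^2+|\mathcal M|+2$. Its matrices $A,B$ are integer, strictly lower triangular, and independent of $p$.

Let $Y_{\rm in}$ and $Y_{\rm out}$ be the vectors of monomials evaluated at the origin and at $(1,\omega_0(p),\dots,\omega_{\ell-1}(p))$, respectively. Define
$$y_0(p)=\big(Y_{\rm in},(c_\mu(p)Y_{\rm in})_\mu,0,0\big),\qquad y_d(p)=\big(Y_{\rm out},(c_\mu(p)Y_{\rm out})_\mu,0,\sigma\omega_0(p)\big).$$
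These data are smooth in $p\in\mathbb R^{m+1}$. We write $J^p$, $e^p$ and $U_{ad}(p)$ for the corresponding objects.

**Lemma 6.** *If $p$ is clean, then $z\mapsto u_{p,z}$ is a bijection from $E(p)$ onto $U_{ad}(p)$.*

**Proof.** Given $u$, let $x$ solve $x^{(\ell)}=u$ with zero Cauchy data at $0$. Then $Y$ is the vector of monomials of $x$, $Y^\mu=c_\mu(p)Y$, $\tilde q=\sigma x$, and $q(1)=\int_0^1\sum|Q_j|^2dt$. So $u$ is admissible exactly when
$$x^{(j)}(1)=\omega_j(p)\quad(0\le j<\ell),\qquad Q_0=\dots=Q_m=0\text{ on }[0,1].$$
For $z\in E(p)$, formulas (5)–(7) show that $u_{p,z}$ is admissible and that it determines $z$.

Conversely, let $u$ be admissible. The zeros of $\Delta$ cut $(0,1)$ into finitely many intervals. On each of them, $Q_0=0$ is a regular linear equation of order $\nu$ for $H$, with solution space $\mathcal H$. Since $H\in C^{\ell-1}$, property (Z) shows that adjacent intervals carry the same element of $\mathcal H$. Thus $H=\sum\gamma_jh_j$ on $(0,1]$.

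The functions $H-e^{-2/t}F_{p,0}$ and $h_8,\dots,h_\nu$ vanish to order at least $\ell$ at $1$. By (Z), $\gamma_1,\dots,\gamma_7$ are the corresponding coefficients of $e^{-2/t}F_{p,0}$. In particular $\gamma_1=m$. As $H$ is real, $\gamma_{2j+7}=\overline{\gamma_{2j+6}}$, and (7) gives $|\gamma_{2j+6}|=1/2$.

By (6), $x^2=e^{-2/t}F_{p,z}$ for some $z$. Then $F_{p,z}\ge0$, so $z\in E(p)$ because $p$ is clean. By (4), $x$ has no zero in $(0,1]$. Since $x(1)>0$, we obtain $x=x_{p,z}$. ∎

The next lemma makes the cost one of the coordinates.

**Lemma 7.** *Let $r=2$. For a suitable $\sigma\in\{0,1\}$, there exist a number $\bar J$, an open neighborhood $\mathcal U$ of $\bar p$, a cube $\Omega=(-\delta_0,\delta_0)^m$, and a diffeomorphism $(p,\zeta)\mapsto(p,Z_p(\zeta))$ from $\mathcal U\times\Omega$ onto an open subset of $\mathcal U\times\mathbb T^m$, such that*
$$J^p\big(u_{p,Z_p(\xi,\tau)}\big)=\bar J-\tau\qquad\text{for }p\in\mathcal U,\ (\xi,\tau)\in\Omega\subset\mathbb R^n\times\mathbb R. \tag{8}$$

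**Proof.** The function $\Phi(p,z)=J^p(u_{p,z})$ is smooth. Changing $\sigma$ from $0$ to $1$ adds $\int_0^1x_{p,z}^2dt$ to it. Since $\bar p_0=1$, we have $E(\bar p)=\mathbb T^m$. By (5), the added term at $\bar p$ equals $-\operatorname{Re}(Ie^{-2\pi \mathrm iz_m})$ plus terms independent of $z_m$.

As $I\ne0$, for at least one value of $\sigma$ there is a point $\bar z$ with $\partial_{z_m}\Phi(\bar p,\bar z)\ne0$. Put $\bar J=\Phi(\bar p,\bar z)$ and apply the inverse function theorem at $(\bar p,\bar z)$ to
$$(p,z)\mapsto\big(p,\ z_1-\bar z_1,\dots,z_n-\bar z_n,\ \bar J-\Phi(p,z)\big).\qquad∎$$

### iv. Solutions of $(P)$ and limit values of $(P_\epsilon)$

**Theorem 8.** *For every $n\ge1$ there are strictly lower triangular integer matrices $A,B$ of size $d=O(n^{36})$ with the following property. Let $T=1$ and $r>0$. Let $L\subset K\subset\mathbb R^n$ be nonempty compact sets, and let $\varphi:(0,1]\to(0,\infty)$ tend to $0$ at $0$. Then there are $y_0,y_d\in\mathbb R^d$ such that:*

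1. *$\mathcal S\subset C^\infty[0,1]$, and there is a homeomorphism $\iota$ from $K$ onto $\mathcal S\subset L^2(0,1)$;*
2. *the set of limit values of every penalized family is exactly $\iota(L)$;*
3. *for all sufficiently small $\epsilon$, all $u_\epsilon\in\mathcal S_\epsilon$ and all $u^*\in\mathcal S$,*
$$\min\Big\{J^*-J(u_\epsilon),\ \ \|u_\epsilon-u^*\|_{L^2},\ \ \max_{0\le t\le1}\|y_{u_\epsilon}(t)-y_{u^*}(t)\|\Big\}\ge\varphi(\epsilon).$$

**Proof.** We use the system of Subsection iii, and assume $r=2$ until the last step. Set
$$G^p_\epsilon(u)=J^p(u)+e^p(u)^2/\epsilon,\qquad |u|_w=\max_{0\le t\le1}\Big|\int_0^tu(s)\,ds\Big|.$$
The minimizers of $G^p_\epsilon$ are the solutions of $(P_\epsilon)$. On bounded subsets of $L^2$, convergence in $|\cdot|_w$ is equivalent to weak convergence.

After a homothety, $K\subset(-\delta_0/2,\delta_0/2)^n$. Choose a sequence $(\xi_i)_{i\geq1}$ in $L$ that has every point of $L$ as a subsequential limit. For $i\geq1$, put
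$$\delta_i=4^{-i}\delta_0,\qquad\rho_i=\delta_i/32,\qquad\Sigma_i=(K\times\{0\})\cup\{(\xi_j,\delta_j):j\ge i\}.$$
Let $N_i$ be the open $\rho_i$-neighborhood of the compact set $\Sigma_i$, and let $M_i=\Sigma_i\cup\overline{N_{i+1}}$. Then
$$M_i\subset N_i,\qquad\overline{N_1}\subset\Omega,\qquad\bigcap_iN_i=K\times\{0\}.$$
The point $(\xi_i,\delta_i)$ will provide a control that saves about $\delta_i$ in cost and misses the target by an extremely small amount.

**Step 1: Choice of the digits.** We construct words $\mathsf W_1,\mathsf W_2,\dots$, each extending the previous one, such that the nonempty compact sets
$$\mathcal C_i=\bigcup_{p\in[\mathsf W_i]}Z_p(M_i),\qquad\mathcal C_i'=\bigcup_{p\in[\mathsf W_i]}\big(\mathbb T^m\setminus Z_p(N_i)\big)$$
are disjoint. Since $M_i$ is a compact subset of the open set $N_i$, Lemma 7 shows that this holds once $[\mathsf W_i]$ lies in a small enough neighborhood of any given point of $\mathcal U$.

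Take for $\mathsf W_1$ a long initial segment of the terminating expansion of $\bar p$, so that $[\mathsf W_1]\subset\mathcal P\cap\mathcal U$ and $\mathcal C_1\cap\mathcal C_1'=\emptyset$. Given $\mathsf W_i$, apply Lemma 5 to $\mathcal C_i,\mathcal C_i'$ to obtain $\mathsf w_i$ and $\eta_i$. The word $\mathsf W_{i+1}$ will be $\mathsf W_i$ followed by $n_i\geq1$ copies of $\mathsf w_i$, with $n_i$ chosen in Step 2.

If an expansion of $p$ starts with $\mathsf W_i$, then
$$g_k(p,z)\ge0\qquad\text{for }z\in Z_p(N_i),\quad0\le k<|\mathsf W_i|. \tag{9}$$
For $k<|\mathsf W_1|$ this holds because row $0$ of $\mathsf W_1$ is zero. For the other $k$ it follows from Lemma 5, since $N_i\subset M_j$ for $j<i$.

Let $p^i$ be the point with expansion $\mathsf W_i\mathsf w_i\mathsf w_i\cdots$. By (9) and Lemma 5,
$$Z_{p^i}(\Sigma_i)\subset E(p^i)\subset Z_{p^i}(N_i). \tag{10}$$
Every $z\notin E(p^i)$ satisfies $g_k(p^i,z)<0$ for some $k\ge|\mathsf W_i|$. This follows from (9) if $z\in Z_{p^i}(N_i)$, and from Lemma 5 otherwise. In that range $g_k(p^i,z)$ is periodic in $k$, so (4) shows that $p^i$ is clean. Hence, by Lemmas 6 and 7,
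$$v_i:=u_{p^i,Z_{p^i}(\xi_i,\delta_i)}\in U_{ad}(p^i),\qquad J^{p^i}(v_i)=\bar J-\delta_i. \tag{11}$$

**Step 2: Choice of the scales.** Set $\epsilon_0=1$. We choose $\epsilon_i\in(0,\epsilon_{i-1}/2)$ and a neighborhood $\mathcal U_i$ of $p^i$ such that:

- **(A)** $\sqrt{\varphi(\epsilon)}\le\delta_{i+1}/2$ for $0<\epsilon\le\epsilon_i$;
- **(B)** if $p\in\mathcal U_i$ and $G^p_{\epsilon_i}(u)\le\bar J$, then some $v\in U_{ad}(p^i)$ satisfies $|u-v|_w<1/i$ and $J^{p^i}(v)<J^p(u)+\rho_i$.

Property (B) persists when $\epsilon_i$ decreases, so it suffices to obtain (B) alone. If this were impossible, there would be counterexamples $u_k$ whose parameters tend to $p^i$ and whose penalty parameters tend to $0$. They satisfy $\|u_k\|_{L^2}^2\le\bar J$, so a subsequence converges weakly to some $v$. By (2), $v\in U_{ad}(p^i)$, and $J^{p^i}(v)$ is at most the lower limit of the costs along this subsequence. This $v$ satisfies the conclusion of (B) for large $k$, a contradiction.

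As $n_i\to\infty$, the cube $[\mathsf W_{i+1}]$ shrinks to $p^i$. Using (11) and continuity in $p$, take $n_i$ so large that $[\mathsf W_{i+1}]\subset\mathcal U_i$, that $\mathcal C_{i+1}\cap\mathcal C'_{i+1}=\emptyset$, and that:

- **(C)** $G^p_{\epsilon_i}(v_i)\le\bar J-\delta_i/2$ for every $p\in[\mathsf W_{i+1}]$;
- **(D)** $2\Lambda8^{-k}<\eta_i$ for $k\ge|\mathsf W_{i+1}|-|\mathsf w_i|$.

This completes the induction. From now on, $p$ is the point whose expansion extends all the $\mathsf W_i$, and the data are $y_0(p),y_d(p)$. Note that $p^i\to p$.

**Step 3: The optimal controls.** By (9), $Z_p(K\times\{0\})\subset E(p)$. Any other $z$ lies outside some $Z_p(N_i)$, hence in $\mathcal C_i'$. Apply Lemma 5 to the last copy of $\mathsf w_i$. Together with (D) and (4), it shows that $z\notin E(p)$ and that $F_{p,z}$ takes a negative value.

Thus $p$ is clean and $E(p)=Z_p(K\times\{0\})$. By Lemma 6,
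$$\iota(\xi):=u_{p,Z_p(\xi,0)}$$
is a continuous bijection from the compact set $K$ onto $U_{ad}(p)$. By (8), all these controls have cost $\bar J$. Therefore $J^*=\bar J$ and $\mathcal S=\iota(K)$, which proves assertion 1.

**Step 4: The limit values.** Let $\epsilon_{i+1}<\epsilon\le\epsilon_i$ with $i\ge1$, and let $u_\epsilon\in\mathcal S_\epsilon$. By minimality and (C),
$$J^p(u_\epsilon)\le G^p_{\epsilon_i}(u_\epsilon)\le G^p_\epsilon(u_\epsilon)\le G^p_{\epsilon_{i+1}}(v_{i+1})\le\bar J-\delta_{i+1}/2. \tag{12}$$
Let $v$ be given by (B). By Lemma 6 and (10), $v=u_{p^i,Z_{p^i}(\xi,\tau)}$ with $(\xi,\tau)\in N_i$. From (8) and (12),
$$\tau>\delta_{i+1}/2-\rho_i=3\rho_i .$$
So $(\xi,\tau)$ lies within $\rho_i$ of $(\xi_j,\delta_j)$ for some $j=j(\epsilon)\ge i$. The map $(p',\zeta)\mapsto u_{p',Z_{p'}(\zeta)}$ is uniformly continuous on $[\mathsf W_1]\times\overline{N_1}$. Hence
$$|u_\epsilon-\iota(\xi_{j(\epsilon)})|_w\to0\qquad\text{as }\epsilon\to0,$$
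and every limit value belongs to $\iota(L)$.

When $\epsilon=\epsilon_i$, we can compare $u_\epsilon$ with $v_i$ instead of $v_{i+1}$. This gives
$$\tau>\delta_i/2-\rho_i=15\rho_i>\delta_{i+1}+\rho_i,$$
which forces $j(\epsilon_i)=i$. By the choice of $(\xi_i)$, every point of $\iota(L)$ is a limit value. This proves assertion 2.

**Step 5: The lower bounds.** By (12) and (A), $J^*-J(u_\epsilon)\ge\sqrt{\varphi(\epsilon)}$ for all $\epsilon\le\epsilon_1$. For $u^*\in\mathcal S$, convexity of the square gives
$$J^*-J(u_\epsilon)\le2\int_0^1\langle y_{u^*},y_{u^*}-y_{u_\epsilon}\rangle\,dt+2\int_0^1u^*(u^*-u_\epsilon)\,dt .$$
The set $\mathcal S$ is bounded in $C^1[0,1]$, and $x_{\ell-1}(t)=\int_0^tu$ is a state coordinate. Integrating the last term by parts, and then using Gronwall's lemma, we get
$$\sqrt{\varphi(\epsilon)}\le J^*-J(u_\epsilon)\le C\max_t\|y_{u^*}(t)-y_{u_\epsilon}(t)\|\le C'\|u^*-u_\epsilon\|_{L^2}.$$
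The constants are independent of $\epsilon$, $u_\epsilon$ and $u^*$.

For general $r$, multiply $y_0$ and $y_d$ by $\sqrt{r/2}$. This multiplies both objective functions by $r/2$. The solution sets are unchanged, and the three errors are still bounded below by a positive multiple of $\sqrt{\varphi(\epsilon)}$. Since $\sqrt{\varphi}/\varphi\to\infty$, assertion 3 follows. ∎

**Remark 9.**

(a) All the minimizers above satisfy $\|u\|_{L^2}^2\le\bar J$. The theorem therefore remains true when the controls are restricted to a sufficiently large ball, as in [16, Theorem 4].

(b) The same proof applies when $e^2$ is replaced by $\psi(e)$, for any continuous $\psi\ge0$ vanishing exactly at $0$. The data then depend on $\psi$. So no such change of penalty restores a general rate.

(c) The constraint is degenerate in these examples: $q(1)\geq0$ for every control, and the target requires $q(1)=0$. There is thus no conflict with results that assume a controllable linearization.

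### v. A lower bound on the state dimension

One may ask whether a single finite-dimensional system could serve for all $n$. The principle of optimality rules this out. A *continuum* is a nonempty compact connected metric space. It is *nondegenerate* if it has more than one point.

**Theorem 10.** *Let $X=\mathbb R^d$ and $U_{ad}\neq\emptyset$. If $\mathcal S$ contains no homeomorphic copy of a product of two nondegenerate continua, then its covering dimension is at most $2d+1$.*

**Proof.** Write $u\oplus_tv$ for the control equal to $u$ before time $t$ and to $v$ afterwards. Suppose $u,v\in\mathcal S$ and $y_u(t)=y_v(t)$. Then $u\oplus_tv$ and $v\oplus_tu$ are admissible and their costs add up to $2J^*$, so both are optimal. By forward and backward uniqueness, two optimal controls that agree on $(0,t)$, or on $(t,T)$, have the same state at time $t$.

**Step 1: A separating time.** Fix $\eta>0$. For $u\in\mathcal S$, let $T^-(u)$ be the set of $t\in[0,T]$ such that $u$ belongs to a continuum in $\mathcal S$, of diameter at least $\eta$, whose elements all agree on $(t,T)$. Define $T^+(u)$ in the same way with $(0,t)$.

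The subcontinua of the compact space $\mathcal S$ form a compact set in the Hausdorff metric, so $T^\pm$ have closed graphs. Hence
$$\alpha(u)=\min\big(T^-(u)\cup\{T\}\big),\qquad\beta(u)=\max\big(T^+(u)\cup\{0\}\big)$$
are lower and upper semicontinuous, respectively.

Suppose $\alpha(u)<\beta(u)$. Then $\alpha(u)\in T^-(u)$ and $\beta(u)\in T^+(u)$. Let $C^-$ and $C^+$ be corresponding continua. The map $(v,v')\mapsto v\oplus_{\alpha(u)}v'$ embeds $C^-\times C^+$ in $\mathcal S$, which is excluded. Thus $\beta\le\alpha$. By the insertion theorem for semicontinuous functions [15], there is a continuous function $a$ on $\mathcal S$ with $\beta\le a\le\alpha$.

**Step 2: A map whose fibers have small components.** By compactness, there is $h>0$ such that every element of $\mathcal S$ has $L^2$ norm at most $\eta$ on every interval of length at most $2h$. Define
$$t^-(u)=\max(a(u)-h,0),\qquad t^+(u)=\min(a(u)+h,T),$$
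and the continuous map
$$f(u)=\big(a(u),\,y_u(t^-(u)),\,y_u(t^+(u))\big)\in\mathbb R^{2d+1}.$$

Let $C$ be a component of a fiber of $f$, and let $u\in C$. The times $t^\pm$ are constant on $C$. The set $\{v\oplus_{t^-}u:v\in C\}$ is a continuum in $\mathcal S$ containing $u$, and its elements agree on $(t^-,T)$. Either $t^-=0$ or $t^-<\alpha(u)$. In both cases $\|v-u\|_{L^2(0,t^-)}<\eta$ for $v\in C$. Likewise $\|v-u\|_{L^2(t^+,T)}<\eta$. Therefore $\operatorname{diam}C\le4\eta$.

**Step 3: The covering.** In a compact metric space, components coincide with quasi-components. Each fiber of $f$ is therefore covered by finitely many disjoint open subsets of $\mathcal S$ of diameter less than $5\eta$. By compactness, these sets also cover the preimage of a neighborhood of the corresponding value.

Refine these neighborhoods to a finite open cover of $f(\mathcal S)\subset\mathbb R^{2d+1}$ of multiplicity at most $2d+2$. Pull this cover back by $f$, and split each member into its disjoint small pieces. We obtain an open cover of $\mathcal S$ of mesh at most $5\eta$ and multiplicity at most $2d+2$. As $\eta$ is arbitrary, $\dim\mathcal S\le2d+1$. ∎

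A continuum is *hereditarily indecomposable* if none of its subcontinua is the union of two proper subcontinua. Bing [2] constructed such continua of dimension $n-1$ in $\mathbb R^n$ for every $n\ge2$, as well as infinite-dimensional ones. They contain no product $C^-\times C^+$ of nondegenerate continua, because $(C^-\times\{v'\})\cup(\{v\}\times C^+)$ is a union of the forbidden kind. Theorem 10 thus gives the following.

**Corollary 11.** *If a system (1) in $\mathbb R^d$ realizes every nonempty compact subset of $\mathbb R^n$, up to homeomorphism, as a solution set of $(P)$, then $d\ge n/2-1$. Some nonempty compact metric spaces are not realized by any finite-dimensional system (1).*

### vi. Commutative systems

Under the hypotheses of the feedback formula in [16, Theorem 6], the behavior is very different.

**Proposition 12.** *Assume that $B$ commutes with $S(t)$ for all $t$, that $BS(T)y_0\ne0$, and that $U_{ad}\ne\emptyset$. Then $\mathcal S$ is finite, and both $e(u_\epsilon)$ and $J^*-J(u_\epsilon)$ are $O(\epsilon)$.*

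**Proof.** With $w(t)=\int_0^tu$, the state is $y_u(t)=e^{w(t)B}S(t)y_0$. The curve $\gamma(a)=e^{aB}S(T)y_0$ has nowhere vanishing derivative. So $\Gamma=\gamma^{-1}(y_d)$ is closed and discrete, and $\operatorname{dist}(a,\Gamma)\le C\|\gamma(a)-y_d\|$ on bounded sets.

The controls $u_\epsilon$ are bounded by (3). Hence adding a constant of size $O(e(u_\epsilon))$ makes $u_\epsilon$ admissible. Since $J$ is Lipschitz on bounded sets, (3) yields
$$e(u_\epsilon)^2/\epsilon\le J^*-J(u_\epsilon)\le C'e(u_\epsilon),$$
which proves both rates.

Let $\Psi(t,w)=\|e^{wB}S(t)y_0\|^2$. This function is entire in $w$. The primitive of an optimal control solves
$$r\ddot w=\partial_w\Psi(t,w),\qquad w(0)=0.$$
The solution $w_s$ with initial slope $s$ exists on $[0,T]$ for $s$ in an open set $O\subset\mathbb R$, and depends analytically on $s$. The optimal slopes form a compact subset $\Sigma$ of $O$, because
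$$T\dot w(0)=w(T)-\frac1r\int_0^T(T-t)\,\partial_w\Psi(t,w(t))\,dt$$
is continuous on $\mathcal S$.

Suppose $\Sigma$ has an accumulation point, and let $O_0$ be the component of $O$ containing it. Since $\Gamma$ is discrete, analyticity shows that $w_s(T)$ is a constant element of $\Gamma$ on $O_0$. Then
$$\frac d{ds}J(\dot w_s)=r\,\dot w_s(T)\,\partial_sw_s(T)=0\quad\text{on }O_0,$$
so $O_0\subset\Sigma$. This is impossible, since a component of $O$ cannot lie in a compact subset of $O$. ∎

## III. Examples

### i. One finite-dimensional system

Take the matrices of Theorem 8 for $n=1$, with any $r>0$. Changing only $y_0$ and $y_d$ produces each of the following situations.

- For $K=L=\{0\}$, the optimal control is unique and smooth. Yet the errors can be made to exceed $1/\ln\ln(1/\epsilon)$ for all small $\epsilon$.
- For $K=L=\{0,1\}$, no penalized family converges, even weakly. The passage to limit values in [16] is therefore necessary.
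- For $K=[0,1]$ and $L=\{0\}$, the optimal controls form an arc, and penalization misses all of them but one.
- For $K=L$ a Cantor set, there are uncountably many optimal controls, no two of which are joined by a path of admissible controls. Every penalized family accumulates at all of them.

### ii. Heat system

With $A,B$ as in Theorem 8, consider in $L^2(0,1;\mathbb R^d)$ the system
$$\partial_ty=\partial_s^2y+(\pi^2+A)y+u(t)By,\qquad y(t,0)=y(t,1)=0 .$$
The control is scalar and the semigroup is compact, so both compactness assumptions of [16] hold. Take the initial state $\sqrt2\sin(\pi s)\,y_0$ and the target $\sqrt2\sin(\pi s)\,y_d$. The solution is $\sqrt2\sin(\pi s)\,y_u(t)$, so $J$ and $e$ are those of the finite-dimensional problem. All three conclusions of Theorem 8 carry over.

### iii. Transport system

Consider in $L^2(0,\infty;\mathbb R^d)$ the system
$$\partial_ty=-\partial_sy+Ay+u(t)By,\qquad y(t,0)=0 .$$
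Let $\phi\in L^2(0,\infty)$ have norm $1$, and extend it by zero. Take the initial state $\phi(s)y_0$ and the target $\phi(s-1)y_d$. The solution is $\phi(s-t)y_u(t)$, so the conclusions of Theorem 8 carry over again. The scalar equation $\partial_ty=-\partial_sy+u(t)y$ treated in [16] is instead covered by Proposition 12, whenever the initial state is nonzero and the target is attainable.

## IV. Conclusion

For scalar controls, the weak convergence established in [16] improves to strong convergence along subsequences. Without further hypotheses it cannot be supplemented by a rate, by convergence of the whole family, or by recovery of all optimal controls, even for fixed nilpotent matrices. Every nonempty compact subset of $\mathbb R^n$ occurs, up to homeomorphism, as a solution set of one system. The least state dimension for which this is possible lies between $n/2-1$ and $O(n^{36})$. We have not tried to optimize the exponent, and we leave open whether the initial state can be kept fixed as well.

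## References

[1] J. M. Ball, J. E. Marsden and M. Slemrod, Controllability for distributed bilinear systems, *SIAM J. Control Optim.* 20 (1982), 575–597.

[2] R. H. Bing, Higher-dimensional hereditarily indecomposable continua, *Trans. Amer. Math. Soc.* 71 (1951), 267–273.

[3] O. Bournez and A. Pouly, A universal ordinary differential equation, *Log. Methods Comput. Sci.* 16 (2020); arXiv:1702.08328.

[4] J.-R. Chazottes and M. Hochman, On the zero-temperature limit of Gibbs states, *Comm. Math. Phys.* 297 (2010), 265–281.

[5] C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

[6] M. V. Dolgopolik, Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints, arXiv:1909.09886.

[7] A. J. Krener, Bilinear and nonlinear realizations of input-output maps, *SIAM J. Control* 13 (1975), 827–834.

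[8] S.-S. Kwon, Quantitative soft-to-hard terminal constraint convergence for the heat equation, arXiv:2605.14060.

[9] A. Lerario and L. Rizzi, How many geodesics join two points on a contact sub-Riemannian manifold?, arXiv:1405.4294.

[10] A. Lerario, L. Rizzi and D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

[11] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

[12] T. Rossi, A. J. A. Schiavoni Piazza and A. Socionovo, Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds, arXiv:2603.23068.

[13] L. A. Rubel, A universal differential equation, *Bull. Amer. Math. Soc.* 4 (1981), 345–349.

[14] E. Schock, Approximate solution of ill-posed equations: arbitrarily slow convergence vs. superconvergence, in *Constructive Methods for the Practical Treatment of Integral Equations*, Birkhäuser, 1985, 234–243.

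[15] H. Tong, Some characterizations of normal and perfectly normal spaces, *Duke Math. J.* 19 (1952), 289–292.

[16] S. Yahyaoui, L. Lafhim and M. Ouzahra, Problem of optimal control for bilinear systems with endpoint constraint, arXiv:2107.12663.
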